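# The order condition in high-dimensional instrumental variables regression with a sparse first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse regression vector can be identified with far fewer instruments than endogenous regressors. We ask whether such savings survive when the first stage is also sparse and the goal is $\sqrt n$-inference. Suppose that the regression vector has $s_\beta$ nonzero components, each regressor depends on $s_A\le s_\beta$ instruments, and the first-stage matrix has bounded spectral norm. We show that the largest fraction of instruments that can be saved is of exact order $(\log s_A/\log s_\beta)^2$. If the first-stage vectors are instead bounded in $\ell_1$ norm, the order is $(\log\log s_\beta/\log s_\beta)^2$. The impossibility result applies to every such first stage, even if it is known and however large the sample is. An explicit first stage, combined with a one-step estimator, attains the bound.

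**Keywords:** High-dimensional inference, instrumental variables, order condition, sparse matrices.

## 1. Introduction

### 1.1. Overview

The classical order condition asks for at least as many instruments as regressors. In the linear instrumental variables (IV) model
$$y=X\beta+u,\qquad X=ZA+V,$$
with $p_x$ regressors and $p_z$ instruments, it reads $p_z\ge p_x$. Sparsity removes the usual reason for this condition. If $\beta$ has at most $s_\beta$ nonzero components, then $2s_\beta$ instruments can identify it [10].

Gold, Lederer and Tao [11] construct confidence intervals of length $O(n^{-1/2})$ for the components of $\beta$ when both $\beta$ and the columns of $A$ are sparse. They retain the order condition. Their remark on model identifiability observes that the analysis even needs $p_x$ *relevant* instruments, and ascribes this to its use of exact sparsity. We ask whether a different procedure could do with fewer.

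The answer depends on how the two sparsity levels compare. With a dense first stage, half of the instruments can be dropped. With a sparse first stage, a shortage of instruments creates sparse directions that are almost invisible in the data. We quantify this effect up to constant factors.

### 1.2. Our contributions

Call $\gamma:=1-p_z/p_x$ the *deficit*. Our main result is a quantitative order condition. Suppose that $A$ has bounded spectral norm and $s_A$-sparse columns. If every coefficient has a uniformly valid confidence interval of length $O(n^{-1/2})$, then
$$\gamma\;\lesssim\;\Big(\frac{\log 2s_A}{\log s_\beta}\Big)^2 .$$
For columns of bounded $\ell_1$ norm, the same holds with $\log s_\beta$ in place of $s_A$. A weaker bound needs no spectral assumption. It shows that, under the bounds on $A$ and $Z$ imposed in [11], at most $(1+o(1))p_z$ coefficients admit $\sqrt n$-inference as $s_\beta\to\infty$.

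Our second result is that the main bound is sharp in both the sparse and the $\ell_1$ case. We construct first stages with deficits of the stated order, and give asymptotically Gaussian pivots for all coefficients without knowledge of $A$. Eight instruments per regressor suffice.

We also show that neither of the usual design conditions for the Lasso describes this threshold. For $s_A$-sparse first stages of bounded spectral norm, the comparison is as follows.

| Requirement | Largest possible deficit |
|---|---|
| Compatibility constant bounded below | any constant below 1, with $s_A=O(1)$ |
| $\sqrt n$-inference for all coefficients | of order $(\log s_A/\log s_\beta)^2$ |
| Restricted eigenvalue bounded below | at most $C\exp(-c\log s_\beta/\log s_A)$ |

### 1.3. Related work

Estimation with two sparse stages is studied in [16, 21], and inference with many endogenous regressors in [2, 6, 11]. The latter methods rely on a rank condition or on exactly orthogonalized instruments. Either forces $p_z\ge p_x$ when all coefficients are of interest.

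The case $p_z<p_x$ is treated by [18], who give conditions for identification, and by [10], who give rates and identification-robust confidence sets. The lower bounds of [5] for ordinary regression restrict the sparsity relative to the sample size, whereas ours persists for arbitrarily large samples. We know of no earlier result that ties the number of instruments needed for inference to the sparsity of the first stage.

The closest mathematical results come from compressed sensing. A restricted isometry of order $s$ needs column sparsity $\gtrsim\min\{s,p_x/p_z\}$ [8]; see [17] for improvements when $p_z$ is very small. That bound is empty when $p_x/p_z$ is bounded, which is our regime. Guruswami, Manohar and Mosheiff [12] find almost sparse vectors in the kernels of *random* sparse biregular matrices. Our bounds cover all matrices in the class and allow the deficit to vanish.

Several ingredients are borrowed. Passing from a large eigenspace to localized vectors through traces of matrix powers follows Arora, Barak and Steurer [1]. We use a Fejér polynomial in place of powers, which gives the sharp exponent. We sparsify by Maurey's sampling argument [19]. Our construction starts from the fast Walsh–Hadamard transform. The estimator in Section 4.2 combines the update of [11], the variance-minimizing program of [14], and the contrast-based $\ell_1$ estimator of [15]. Proposition 5.1 adapts the expander argument of [3]; see also [9].

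### 1.4. Organization

Section 2 describes the model. Section 3 states the order condition, and Section 4 shows that it is sharp. Section 5 compares it with the compatibility and restricted eigenvalue conditions. Proofs are given in the Appendix.

### 1.5. Basic notation and preliminaries

For a matrix $M$, the norms $\|M\|_{L_1}$ and $\|M\|_{L_2}$ are the largest $\ell_1$ and $\ell_2$ norms of a column. We write $\|M\|_\infty$, $\|M\|_{\rm op}$ and $\|M\|_F$ for the entrywise maximum, spectral and Frobenius norms, and $|M|$ for the matrix of absolute values. We use Schur's bound $\||M|\|_{\rm op}^2\le\|M\|_{L_1}\|M^\top\|_{L_1}$. The canonical basis vectors are $e_j$, and $[p]=\{1,\dots,p\}$. Constants $c,C>0$ are universal unless stated otherwise.

## 2. Two-stage model

### 2.1. Model

We observe $n$ independent copies of $(y_i,x_i,z_i)$, where
$$y_i=x_i^\top\beta+u_i,\qquad x_i=A^\top z_i+v_i,\qquad E[u_i|z_i]=0,\quad E[v_i|z_i]=0 .$$
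The matrix $A\in\mathbb R^{p_z\times p_x}$ has columns $\alpha^k$. We put $D=ZA$, $\Sigma_z=E[z_iz_i^\top]$ and $\Sigma_d=A^\top\Sigma_zA$. Throughout, $\|\beta\|_0\le s_\beta$ and $3\le s_\beta\le n$.

**Assumption 2.1** (Regularity of $\Sigma_z$ and $A$). We have $\Sigma_z\preceq I$, $\|A\|_{L_2}\le1$, $\max_k\|\alpha^k\|_0\le s_A$ and $\|A\|_{L_1}\le M_A$. Here $s_A,M_A\in[1,\infty]$ are not both infinite.

**Assumption 2.2** (Spectral bound). We have $\|A\|_{\rm op}\le 1$.

The unit bounds are normalizations, and other values change only the constants below. For well-conditioned $\Sigma_z$, Assumption 2.2 says that $\Sigma_d$ has bounded eigenvalues, as it does whenever $\operatorname{cov}(x_i)$ has bounded eigenvalues.

Our results are expressed through
$$\kappa:=2\min\{s_A,\;M_A^2\log s_\beta\},\qquad \rho:=\max\Big\{1,\frac{\log s_\beta}{\log\kappa}\Big\}.$$

### 2.2. Honest intervals

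Fix $A$ and the law of $z_i$. Let $\mathcal P(A,s_\beta)$ consist of all models with $\|\beta\|_0\le s_\beta$ in which $(u_i,v_i)$ is independent of $z_i$ and centered Gaussian, with covariance eigenvalues in $[1/4,4]$. Let $P_0$ be the member with $\beta=0$ and identity noise covariance.

**Definition 2.3** (Honesty and scaled length). An interval $\hat I_j$ is *honest* if it contains $\beta_j$ with probability at least $0.9$ under every member of $\mathcal P(A,s_\beta)$. Its *scaled length* $L_j$ is $\sqrt n$ times the smallest median of its length under $P_0$.

The interval may depend on $A$ and on the law of $z_i$. Lower bounds therefore carry over to an unknown first stage and to larger noise classes. By $\sqrt n$-inference we mean honesty with $L_j=O(1)$.

## 3. Main result

### 3.1. A quantitative order condition

For a nonempty set $J\subseteq[p_x]$, write $\mathcal V_J:=|J|^{-1}\sum_{j\in J}L_j^2$.

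**Theorem 3.1** (Order condition). *Under Assumptions 2.1 and 2.2, any honest intervals $(\hat I_j)_{j\in J}$ satisfy*
$$1-\frac{p_z}{|J|}\;\le\;\frac{C\,\mathcal V_J}{\rho^2}.$$

**Theorem 3.2** (Order condition without a spectral bound). *Under Assumption 2.1, any honest intervals $(\hat I_j)_{j\in J}$ satisfy*
$$1-\frac{p_z}{|J|}\;\le\;C\sqrt{\mathcal V_J}\,\min\Big\{\frac{\sqrt{s_A}}{\log s_\beta},\;\sqrt{\frac{M_A}{\log s_\beta}}\Big\}.$$

Zero rows of $A$ play no role in the proofs, so $p_z$ may be replaced by the number of relevant instruments. Taking $J=\{j:L_j\le R\}$ gives the following count.

**Corollary 3.3** (One short interval per instrument). *Under Assumption 2.1, at most $(1+o(1))p_z$ coefficients have honest intervals with $L_j\le R$ in either of the following cases:*

1. *$M_A=O(1)$ and $R=o(\sqrt{\log s_\beta})$;*
2. *Assumption 2.2 holds and $R=o(\rho)$.*

The first case involves no exact sparsity of $A$. The obstruction therefore remains if the $\ell_0$ assumption on the first stage in [11] is dropped and its $\ell_1$ bound is kept.

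### 3.2. Localized null vectors

The proofs have a statistical part and a deterministic part. The statistical part says that a short interval rules out approximate null vectors of $A$ with moderate $\ell_1$ norm.

**Lemma 3.4** (Consequence of honesty). *Under Assumption 2.1, an honest interval satisfies $L_j^2\ge1/8$ and*
$$h_j^2\le4L_j^2\Big(\|Ah\|_2^2+\frac{2\|h\|_1^2}{s_\beta}\Big)\qquad\text{for all }h\in\mathbb R^{p_x}\setminus\{0\}.$$

The deterministic part produces many such vectors, as the columns of a matrix $H$.

**Lemma 3.5** (Localization). *Let $Q$ have $p$ columns and at most $q$ rows. Suppose that $\|Q\|_{\rm op}\le1$ and $\||Q|\|_{\rm op}^2\le a$, where $a\ge1$. For every integer $t\ge1$ there is a symmetric matrix $H$ with $0\preceq H\preceq I$ and*
$$\operatorname{tr}H\ge p-q,\qquad \|QH\|_F^2\le\frac{\operatorname{tr}H}{t^2},\qquad\|QH\|_{\rm op}\le\frac1t,\qquad\||H|\|_{\rm op}\le(6a)^{t-1}.$$

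Sparsity of the first stage enters only through $a$. Lemma 3.4 tolerates $\ell_1$ norms up to a power of $s_\beta$, so we can take $t\asymp\log s_\beta/\log(6a)$.

## 4. Attaining the bound

### 4.1. A first stage with fewer instruments than regressors

Fix a power of two $b\ge2$ and integers $\ell\ge1$, $k\ge0$. Put $N=b^\ell$ and $m=2^{k+1}-1$.

*The core.* Identify $\mathbb R^N$ with $(\mathbb R^b)^{\otimes\ell}$. Let $U_i$ apply a fixed orthogonal $b\times b$ Hadamard matrix to tensor factor $i\bmod\ell$. For $\xi=(\xi_0,\dots,\xi_{2\ell-1})\in(\mathbb R^N)^{2\ell}$, define
$$B\xi:=(\xi_i-U_i\xi_{i-1})_{i=1}^{2\ell-1}.$$

*The blocks.* Let $\mathcal S$ be the set of the $m$ binary strings of length at most $k$. The parent of a string of length one is the empty string. A longer string has a random parent, obtained by deleting its first two symbols and appending a fair bit. For $f\in\mathbb R^{\mathcal S}$, define $\Gamma f\in\mathbb R^{m-1}$ by
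$$(\Gamma f)_\sigma:=f_\sigma-E f_{\operatorname{parent}(\sigma)},\qquad\sigma\neq\varnothing .$$

*The first stage.* Index the regressors by pairs $(c,\sigma)\in[2\ell N]\times\mathcal S$, and set
$$A\beta:=\tfrac14\big(B\xi,\;(\Gamma\beta_{c,\cdot})_{c\in[2\ell N]}\big),\qquad\text{where }\ \xi(c):=m^{-1/2}\sum_{\sigma\in\mathcal S}\beta_{c,\sigma}\tag{1}$$
is the $c$th scalar coordinate of $\xi$.

**Lemma 4.1** (Properties of the construction). *The matrix in (1) has $p_x=2\ell mN$ columns and deficit $\gamma=1/(2\ell m)$. It satisfies*
$$\|A\|_{\rm op}\le1,\qquad\max_j\|\alpha^j\|_0\le b+6,\qquad\|A\|_{L_1}\le1+\tfrac14\sqrt{b/m}.$$
*For each $j$ there is $w_j\in\mathbb R^{p_z}$ with*
$$\|w_j\|_2^2\le16(6+\ell/m),\qquad\|A^\top w_j-e_j\|_\infty\le N^{-1/2}.$$

This explains the square in Theorem 3.1. The core needs $\ell\asymp\rho$ layers to make the bias small, and it saves one layer of instruments. Passing through these layers accumulates variance of order $\ell$. Spreading that variance over blocks of size $m\asymp\ell$ costs the second factor of $\rho$.

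### 4.2. One-step estimation with singular $\Sigma_d$

We now give a procedure that applies to any first stage with such vectors $w_j$. Let $\hat A$ be a first-stage estimator computed from an independent sample. Put $\hat D=Z\hat A$ and $\lambda=\sqrt{(\log p_x)/n}$.

**Assumption 4.2** (Regularity for inference). For a constant $K$ and sequences $\mu_0,\eta$:

1. $\|w^\top z_i\|_{\psi_2}^2\le Kw^\top\Sigma_zw$ for all $w$, and the diagonal entries of $\Sigma_d$ are at most one.
2. Given $z_i$, the variables $u_i$ and $v_{ik}$ have sub-Gaussian norms at most $K$, and $E[u_i^2|z_i]=\sigma_u^2\ge1/K$.
3. For each $j$, some $w_j$ satisfies $w_j^\top\Sigma_zw_j\le K$ and $\|A^\top\Sigma_zw_j-e_j\|_\infty\le\mu_0$.
4. $\max_k\|\Sigma_z^{1/2}(\hat\alpha^k-\alpha^k)\|_2\le\eta$ with probability tending to one.
5. $p_x\to\infty$ and $s_\beta(\mu_0+\eta+\lambda)\sqrt{\log p_x}\to0$.

**Program 4.3** (Instruments and update). Set $\mu=\mu_0+C_1(\eta+\lambda)$. Let $G$ have columns
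$$g_j\in\arg\min_{g\in\mathbb R^n}\big\{\|g\|_2:\ \|\hat D^\top g/n-e_j\|_\infty\le\mu,\ \|g\|_\infty\le n^{1/4}\big\}.$$
Then compute
$$\hat\beta\in\arg\min_{\beta'}\big\{\|\beta'\|_1:\|G^\top(y-X\beta')/n\|_\infty\le C_1\lambda\big\},\qquad\tilde\beta=\hat\beta+G^\top(y-X\hat\beta)/n .$$
Finally, put $\hat\sigma_u^2=\|y-X\hat\beta\|_2^2/n$ and $\hat\omega_j^2=\hat\sigma_u^2\|g_j\|_2^2/n$. The output is arbitrary if a program is infeasible.

Without the constraint on $\|g\|_\infty$, the solution has the form $g_j=\hat D\hat\theta_j$, so $\tilde\beta$ is an update of the type used in [11].

**Theorem 4.4** (Gaussian pivots). *Suppose that Assumption 4.2 holds and that $C_1$ is a sufficiently large constant depending on $K$. Then*
$$\max_j\sup_{x\in\mathbb R}\Big|P\big\{\sqrt n(\tilde\beta_j-\beta_j)/\hat\omega_j\le x\big\}-\Phi(x)\Big|\to0 .$$
*With probability tending to one, $\hat\omega_j^2\le3\sigma_u^2\,w_j^\top\Sigma_zw_j$ for all $j$.*

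### 4.3. Sharpness

**Theorem 4.5** (The order condition is sharp). *Let $z_i\sim\mathcal N(0,I)$, $s_A\ge8$ and $M_A\ge2$. Suppose that $s_\beta\to\infty$ and $\kappa s_\beta^2\log^2s_\beta=o(n)$. There are first stages satisfying Assumptions 2.1 and 2.2, with $p_x\ge s_\beta^4$ and*
$$1-\frac{p_z}{p_x}\ge\frac1{200\rho^2},$$
*for which, for all large $n$, every coefficient has an honest interval with $L_j\le C$. The intervals do not require knowledge of $A$.*

Theorems 3.1 and 4.5 show that the largest deficit compatible with $\sqrt n$-inference is of order $\rho^{-2}$. In particular, among sparse first stages of bounded spectral norm, a nonvanishing fraction of instruments can be saved if and only if $\log s_\beta=O(\log s_A)$. The conditions of Theorem 4.5 allow both $p_x$ and $p_z$ to exceed $n$.

**Remark 4.6** (Role of the spectral bound). Omit the factor $m^{-1/2}$ in (1). The columns still have norm at most one, and the proof of Lemma 4.1 gives $\|w_j\|_2^2\le16(6+\ell/m^2)$. Taking $b=2$ and $m\asymp\sqrt\ell$ yields $\sqrt n$-inference with a deficit of order $(\log s_\beta)^{-3/2}$. Hence Assumption 2.2 cannot be removed from Theorem 3.1.

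## 5. Compatibility and restricted eigenvalues

The estimation bounds of [11] rest on a compatibility condition. Its population version permits any constant deficit.

**Proposition 5.1** (Compatibility with few instruments). *For each $\epsilon\in(0,1)$ there are $d,c>0$ with the following property. For all large $p_x$, some $A$ with $p_z\le\epsilon p_x$, $\|A\|_{\rm op}\le1$ and $d$-sparse columns satisfies*
$$|S|\,\|A\delta\|_2^2\ge c\|\delta_S\|_1^2\qquad\text{whenever }|S|\le cp_x\text{ and }\|\delta_{S^c}\|_1\le3\|\delta_S\|_1 .$$

With this first stage and $\Sigma_z=I$, every $\beta$ with $s_\beta\le cp_x/2$ is identified. Yet Corollary 3.3 shows that, as $s_\beta\to\infty$, at most a fraction $\epsilon+o(1)$ of the coefficients admit $\sqrt n$-inference.

The restricted eigenvalue condition [4] lies on the other side of the threshold. It implies the hypothesis of the next result.

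**Proposition 5.2** (Restricted eigenvalues need more instruments). *Suppose that Assumptions 2.1 and 2.2 hold with $s_A<\infty$. If $h^\top\Sigma_dh\ge\phi\|h\|_2^2$ for all $s_\beta$-sparse $h$, where $\phi>0$, then*
$$\gamma\le\frac2\phi\exp\Big(-\frac{\phi\log s_\beta}{4\log2s_A}\Big).$$

Thus, when $M_A=\infty$ and $\rho\to\infty$, every first stage that attains the bound of Theorem 3.1 has a vanishing restricted eigenvalue.

## 6. Conclusion

When the first stage is sparse, second-stage sparsity replaces only a small fraction of the instruments required for $\sqrt n$-inference. Under a spectral bound, we have determined that fraction up to constants.

Two questions remain. Without the spectral bound, and for fixed $s_A\ge8$, our results place the largest deficit between the orders $(\log s_\beta)^{-3/2}$ and $(\log s_\beta)^{-1}$. For a fixed deficit, Theorem 3.1 forces the intervals to lengthen by a factor of order at least $\rho$, and we do not know whether so small a loss is attainable.

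# Appendix: Proofs and requisite materials

Throughout, $s:=s_\beta$.

## A. Materials required for Section 3

**Proof of Lemma 3.4.** For an $s$-sparse $\beta$ with $\|\beta\|_1\le1/2$, define $P_\beta$ as follows. Take $(\varepsilon_i,v_i)\sim\mathcal N(0,I)$ independent of $z_i$, and set $u_i=\varepsilon_i-v_i^\top\beta$. The map $(\varepsilon_i,v_i)\mapsto(u_i,v_i)$ has singular values in $[1/2,3/2]$, so $P_\beta\in\mathcal P(A,s)$.

The law of $(x_i,z_i)$ does not depend on $\beta$. Given these variables, $y_i\sim\mathcal N(z_i^\top A\beta,1)$. For the whole sample, therefore,
$$\operatorname{KL}(P_\beta,P_0)=\tfrac n2\beta^\top\Sigma_d\beta\le\tfrac n2\|A\beta\|_2^2 .$$

Let $h\ne0$ be $s$-sparse. Put $\nu^2=\|Ah\|_2^2+\|h\|_1^2/s$ and $\beta=h/(2\nu\sqrt n)$. Then $\|\beta\|_1\le\frac12\sqrt{s/n}\le\frac12$, and the divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Honesty gives
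$$P_0\{0\in\hat I_j,\ \beta_j\in\hat I_j\}\ge1-0.1-0.1-0.25>1/2 .$$
Hence $L_j\ge\sqrt n|\beta_j|$, that is,
$$h_j^2\le4L_j^2\big(\|Ah\|_2^2+\|h\|_1^2/s\big).\tag{2}$$
Taking $h=e_j$ gives $L_j^2\ge1/8$.

For general $h\neq0$, draw $k_1,\dots,k_s$ independently with probabilities $|h_k|/\|h\|_1$, and put $\tilde h=(\|h\|_1/s)\sum_i\operatorname{sign}(h_{k_i})e_{k_i}$. This vector is $s$-sparse. Since $\|A\|_{L_2}\le1$,
$$E\tilde h=h,\qquad\|\tilde h\|_1=\|h\|_1,\qquad E\|A\tilde h\|_2^2\le\|Ah\|_2^2+\|h\|_1^2/s .\tag{3}$$
Apply (2) to $\tilde h$, take expectations, and use $h_j^2\le E\tilde h_j^2$. ∎

**Proof of Lemma 3.5.** Let $T_t$ be the Chebyshev polynomial of degree $t$, and define the polynomial
$$f_t(x)=\frac{1-T_t(1-2x)}{2t^2x}=\sum_{i=0}^{t-1}c_ix^i .$$
It satisfies $f_t(\sin^2\theta)=\sin^2(t\theta)/(t^2\sin^2\theta)$. Thus $f_t(0)=1$, and on $[0,1]$ we have $0\le f_t\le1$ and $xf_t(x)\le t^{-2}$.

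Set $H=f_t(Q^\top Q)$, so that $0\preceq H\preceq I$. The kernel of $Q$ has dimension at least $p-q$, which gives the trace bound. Also $HQ^\top QH\preceq H/t^2$, which gives both bounds on $QH$.

The last claim is trivial for $t=1$, so let $t\ge2$. All roots of $T_t(1-2x)$ are positive. Its coefficients therefore alternate in sign, and so do the $c_i$. Entrywise, $|H|\le\sum_i|c_i|(|Q|^\top|Q|)^i$. Since $T_t(x)\le2^{t-1}x^t$ for $x\ge1$,
$$\||H|\|_{\rm op}\le\sum_i|c_i|a^i=f_t(-a)\le\frac{2^{t-1}(3a)^t}{2t^2a}\le(6a)^{t-1}.\qquad∎$$

Both theorems require the following bound.

**Lemma A.1** (Absolute values of a sparse matrix). *If the rows of $Q$ have $\ell_2$ norm at most $r$ and its columns have at most $d$ nonzero entries, then $\||Q|\|_{\rm op}^2\le dr^2$.*

**Proof.** By Cauchy–Schwarz in each row,
$$\||Q|x\|_2^2\le r^2\sum_l\sum_{k:Q_{lk}\ne0}x_k^2\le dr^2\|x\|_2^2.\qquad∎$$

**Proof of Theorem 3.1.** We use Lemma 3.4 only for vectors supported on $J$. We may thus replace $A$ by its submatrix of $p=|J|$ columns, which satisfies the same assumptions. Write $\mathcal V=\mathcal V_J$, and assume it is finite.

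Given $Q$ and $a$ as in Lemma 3.5, with $q=p_z$, choose
$$t=\lceil\log s/(4\log6a)\rceil,\qquad\tau=\operatorname{tr}H/p\ge1-p_z/p .$$
Then
$$\sum_j\|He_j\|_1^2=\||H|\mathbf 1\|_2^2\le p(6a)^{2(t-1)}\le p\sqrt s .$$
Apply Lemma 3.4 to $h=He_j$, take square roots, and sum over $j$. Cauchy–Schwarz yields
$$\tau^2\le4\mathcal V\big(\|AH\|_F^2/p+2s^{-1/2}\big).\tag{4}$$

We now choose $Q$. If $\kappa=2s_A$, take $Q=A$. Its rows have norm at most one, so Lemma A.1 allows $a=s_A$.

If $\kappa=2M_A^2\log s$, obtain $Q$ from $A$ by setting to zero all rows with $\ell_1$ norm above $M_A\log^4s$. There are at most $p/\log^4s$ such rows, each of $\ell_2$ norm at most one. Hence $\|(A-Q)H\|_F^2\le p/\log^4s$. Also $\|Q\|_{\rm op}\le1$, and Schur's bound allows $a=M_A^2\log^4s$.

In both cases $6a\le\kappa^4$, so $t\ge\rho/16$. The nonzero rows of $Q$ and $A-Q$ are disjoint, so
$$\|AH\|_F^2/p\le\tau/t^2+\log^{-4}s .$$
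Inequality (4) becomes $\tau^2\le4\mathcal V\tau/t^2+C\mathcal V\log^{-4}s$. Therefore
$$\tau\le4\mathcal V/t^2+C\sqrt{\mathcal V}/\log^2s .$$
The claim follows from $\mathcal V\ge1/8$ and $\rho\le2\log s$. ∎

**Proof of Theorem 3.2.** Reduce to $p=|J|$ columns as before. Inequality (4) did not use Assumption 2.2.

Let $A'$ be a $p_z\times p$ matrix whose columns have norm at most one and at most $d\ge1$ nonzero entries. Write $A'=\sqrt d\,\Delta Q$, where $\Delta$ is the diagonal matrix of row norms of $A'$ and each row of $Q$ has norm $d^{-1/2}$ or zero. Lemma A.1 gives $\|Q\|_{\rm op}\le\||Q|\|_{\rm op}\le1$. We may thus take $a=1$, so that $t\ge c\log s$. Moreover,
$$\|A'H\|_F^2\le d\,\|\Delta\|_F^2\,\|QH\|_{\rm op}^2\le dp/t^2 .$$
By (4),
$$\tau^2\le C\mathcal V\big(d/\log^2s+\|A-A'\|_F^2/p\big).$$

The choice $A'=A$, $d=s_A$ proves the first bound. For the second, let $A'$ keep only the entries of $A$ with absolute value above $1/\log s$. Then we may take $d=M_A\log s$, and $\|A-A'\|_F^2\le pM_A/\log s$. ∎

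## B. Materials required for Section 4

**Proof of Lemma 4.1.** The number of rows is $(2\ell-1)N+2\ell N(m-1)=p_x-N$, which gives the deficit.

*Norms.* We have $\|B\|_{\rm op}\le2$. Each column of $B$ has at most $b+1$ nonzero entries and $\ell_1$ norm at most $1+\sqrt b$.

A nonempty string is a possible parent of at most four strings, each with probability $1/2$. The empty string is the parent of at most two. Each column of $\Gamma$ thus has at most five nonzero entries and $\ell_1$ norm at most $3$. Its rows have $\ell_1$ norm $2$, so $\|\Gamma\|_{\rm op}^2\le6$.

The map $\beta\mapsto\xi$ is a contraction, so $\|A\|_{\rm op}^2\le10/16$. Each column of $A$ has at most $b+6$ nonzero entries and $\ell_1$ norm at most $\{3+(1+\sqrt b)/\sqrt m\}/4$, as required.

*Inverting the core.* Any $\ell$ consecutive matrices $U_i$ have the same product $F$, which is orthogonal with entries $\pm N^{-1/2}$. For $0\le i<\ell$, telescoping gives
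$$\xi_{i+\ell}-F\xi_i=\sum_{r=i+1}^{i+\ell}U_{i+\ell}\cdots U_{r+1}(B\xi)_r .$$
Multiplying by $-F^\top$ gives a similar identity for $\xi_i-F^\top\xi_{i+\ell}$. Every layer is the leading term of one of these identities. Reading off a coordinate, we obtain for each $c\in[2\ell N]$ a vector $\psi_c$ with
$$\|\psi_c\|_2^2=\ell,\qquad\|B^\top\psi_c-e_c\|_\infty=N^{-1/2}.$$

*Inverting a block.* Let $\sigma$ have length $i$, and follow random parents: $\sigma=\sigma_0,\sigma_1,\dots,\sigma_i=\varnothing$. By induction, $\sigma_r$ has length $i-r$, and its last $\min\{r,i-r\}$ symbols are independent fair bits.

For nonempty $\sigma'$, let $\pi_\sigma(\sigma')$ be the probability that this path visits $\sigma'$. Telescoping gives $f_\sigma-f_\varnothing=\pi_\sigma^\top\Gamma f$. Since the $\sigma_r$ have different lengths,
$$\|\pi_\sigma\|_2^2\le\sum_{r=0}^{i-1}\max_{\sigma'}P\{\sigma_r=\sigma'\}\le\sum_{r=0}^{i-1}2^{-\min\{r,i-r\}}\le3 .$$
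Let $\bar f$ and $\bar\pi$ be the averages over $\sigma\in\mathcal S$. Then $f_\sigma-\bar f=(\pi_\sigma-\bar\pi)^\top\Gamma f$. Both $\pi_\sigma$ and $\bar\pi$ are nonnegative, so $\|\pi_\sigma-\bar\pi\|_2^2\le6$.

*Combination.* For $j=(c,\sigma)$, let $w_j$ equal $4m^{-1/2}\psi_c$ on the core rows, $4(\pi_\sigma-\bar\pi)$ on the rows of block $c$, and zero elsewhere. Then $\|w_j\|_2^2\le16(\ell/m+6)$. The average of block $c$ is $m^{-1/2}\xi(c)$, so
$$w_j^\top A\beta=\beta_{c,\sigma}+m^{-1/2}(B^\top\psi_c-e_c)^\top\xi .$$
Hence $\|A^\top w_j-e_j\|_\infty\le m^{-1}N^{-1/2}$. ∎

**Proof of Theorem 4.4.** Constants here may depend on $K$. Condition 5 of Assumption 4.2 implies $s\mu\to0$ and $\log p_x=o(\sqrt n)$.

Condition on an $\hat A$ satisfying the bound in Condition 4. Apply Bernstein's inequality [20, Proposition 5.16] and the sub-Gaussian tail bound, with union bounds over the indices. With probability tending to one, for all $j,k$,
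$$\|Zw_j\|_2^2\le2n\,w_j^\top\Sigma_zw_j,\qquad\|Z\alpha^k\|_2^2\le2n,\qquad\|Z(\hat\alpha^k-\alpha^k)\|_2^2\le2n\eta^2,$$
$$|w_j^\top(Z^\top Z/n-\Sigma_z)\alpha^k|\le C\lambda,\qquad\|Zw_j\|_\infty\le C\sqrt{\log(np_x)}\le n^{1/4}.$$
On this event, $Zw_j$ is feasible for the program defining $g_j$. For large $n$, therefore,
$$1/4\le\|g_j\|_2^2/n\le2w_j^\top\Sigma_zw_j .\tag{5}$$
The lower bound follows from $g_j^\top Z\hat\alpha^j/n\ge1-\mu$ and Cauchy–Schwarz.

The matrix $G$ depends only on $(Z,\hat A)$. Conditionally on these, Hoeffding's inequality [20, Proposition 5.10] gives $\|G^\top u/n\|_\infty\le C_1\lambda$ and $\|G^\top V/n\|_\infty\le C\lambda$ with probability tending to one. Writing $X=\hat D+(D-\hat D)+V$, we find that $\Xi:=G^\top X/n-I$ satisfies $\|\Xi\|_\infty\le C\mu$.

The vector $\beta$ is feasible for the program defining $\hat\beta$. Hence $\delta=\hat\beta-\beta$ obeys
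$$\|\delta\|_1\le2s\|\delta\|_\infty,\qquad\|\delta\|_\infty\le2C_1\lambda+C\mu\|\delta\|_1 .$$
Since $s\mu\to0$, we obtain $\|\delta\|_1\le8C_1s\lambda$. Consequently,
$$\sqrt n(\tilde\beta-\beta)=G^\top u/\sqrt n-\sqrt n\,\Xi\delta,\qquad\sqrt n\|\Xi\delta\|_\infty=O\big(s\mu\sqrt{\log p_x}\big)=o(1).$$

Given $(Z,\hat A)$, the Berry–Esseen theorem bounds the Kolmogorov distance between $g_j^\top u/(\sigma_u\|g_j\|_2)$ and $\mathcal N(0,1)$ by $C\|g_j\|_\infty/\|g_j\|_2\le Cn^{-1/4}$.

Finally, Bernstein's inequality gives $\|X\|_{L_2}=O_P(\sqrt n)$, so $\|X\delta\|_2/\sqrt n=o_P(1)$ and $\hat\sigma_u/\sigma_u\to1$ in probability. Together with (5), this proves both claims. ∎

**Proof of Theorem 4.5.** Choose the parameters of (1) as follows:

- $m$ is the smallest number of the form $2^{k+1}-1$ with $m\ge\rho$, so that $m\le3\rho$;
- $b$ is the largest power of two not exceeding $\min\{s_A-6,\,M_A^2\rho,\,s\}$, so that $b\ge2$;
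- $\ell=\lceil4\log s/\log b\rceil$.

Since $s_A\ge8$ and $\kappa\ge8$,
$$s_A-6\ge(2s_A)^{1/4}\ge\kappa^{1/4},\qquad M_A^2\rho\ge\frac{\kappa}{2\log\kappa}\ge\kappa^{1/4}.$$
As $b^2\ge2b$ exceeds the minimum defining $b$, we get $\log b\ge\frac18\log\min\{\kappa,s\}$. Hence $\ell\le33\rho$.

By Lemma 4.1, $A$ satisfies Assumptions 2.1 and 2.2, because $b+6\le s_A$ and $1+M_A/4\le M_A$. The same lemma gives
$$\gamma\ge\frac1{198\rho^2},\qquad\|w_j\|_2\le25,\qquad\|A^\top w_j-e_j\|_\infty\le s^{-2}.$$
Also $s^4\le N\le s^5$, so $p_x\ge s^4$ and $\log p_x\asymp\log s$.

Split the sample into two halves. On the first, Bernstein's inequality shows that the sample average of $z_ix_i^\top$ is entrywise within $C\lambda$ of $A$, with probability tending to one. Let $\hat A$ be this average, soft-thresholded at $C\lambda$. The columns of $A$ have at most $b+6\le2\kappa$ nonzero entries, so Condition 4 of Assumption 4.2 holds with $\eta=C\sqrt\kappa\,\lambda$.

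The remaining conditions hold with $\mu_0=s^{-2}$ and a universal $K$, along every sequence of models in $\mathcal P(A,s)$. Apply Theorem 4.4 on the second half. The resulting nominal 95% intervals have coverage tending to $0.95$, uniformly over $j$ and $\mathcal P(A,s)$. They are therefore eventually honest, and the bound on $\hat\omega_j$ gives $L_j\le C$. ∎

## C. Materials required for Section 5

**Proof of Proposition 5.1.** We use the existence of lossless expanders [7; 13, Section 10]. For each $\epsilon>0$ there are $d,c_0>0$ such that, for all large $p_x$, there is a bipartite graph with:

- $p_x$ left vertices, each of degree $d$;
- at most $\epsilon p_x/2$ right vertices;
- at least $\frac{31}{32}d|T|$ neighbors for every left set $T$ with $|T|\le c_0p_x$.

Split the right vertices into vertices of degree at most $r=\lceil2d/\epsilon\rceil$. This preserves expansion and adds at most $\epsilon p_x/2$ vertices. Let $M$ be the resulting adjacency matrix, with columns indexed by left vertices. Then $A=M/\sqrt{dr}$ has spectral norm at most one.

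Let $q=|S|\le c_0p_x/2$. Order the coordinates so that $|\delta_1|\ge|\delta_2|\ge\cdots$. It suffices to treat $S=[q]$, since this replacement preserves the cone condition and does not decrease $\|\delta_S\|_1$. Let $\mathcal R$ be the neighborhood of $S$. Let $n_k$ count the vertices of $\mathcal R$ that are adjacent both to $k$ and to a smaller index.

Expansion gives $\sum_{i\le k}n_i\le dk/32$ for $k\le q$. Applied to $S\cup T$, it gives $\sum_{i\in T}n_i\le d(q+|T|)/32$ for $T\subseteq S^c$ with $|T|\le q$. Dividing $\{q+1,\dots,k\}$ into consecutive sets of size $q$, and possibly one smaller set, shows that $\sum_{i\le k}n_i\le dk/16$ for every $k$.

Summation by parts now yields $\sum_kn_k|\delta_k|\le d\|\delta\|_1/16\le d\|\delta_S\|_1/4$. Isolating the smallest neighbor of each vertex in $\mathcal R$, we get
$$\|(M\delta)_{\mathcal R}\|_1\ge d\|\delta_S\|_1-2\sum_kn_k|\delta_k|\ge d\|\delta_S\|_1/2 .$$
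Since $|\mathcal R|\le dq$, Cauchy–Schwarz gives $q\|A\delta\|_2^2\ge\|\delta_S\|_1^2/(4r)$. ∎

**Proof of Proposition 5.2.** Note that $\phi\le1$. The hypothesis and (3) give
$$\phi\|h\|_2^2\le\|Ah\|_2^2+\|h\|_1^2/s\qquad\text{for all }h .$$
Let $W=I-A^\top A$ and $\tau_r=\operatorname{tr}(W^r)/p_x$. Then $\tau_0=1$, the sequence $\tau_r$ is nonincreasing, and $\tau_r\ge\gamma$. Lemma A.1 gives $\||W|\|_{\rm op}\le2s_A$.

Put $t=\lfloor\log s/(4\log2s_A)\rfloor$. For $0\le r\le t$, average the display over the columns of $W^r$ to obtain $\phi\tau_{2r}\le\tau_{2r}-\tau_{2r+1}+s^{-1/2}$. Hence $\tau_{2r+2}\le(1-\phi)\tau_{2r}+s^{-1/2}$. Iterating,
$$\gamma\le(1-\phi)^{t+1}+\frac{s^{-1/2}}\phi\le\frac2\phi\exp\Big(-\frac{\phi\log s}{4\log2s_A}\Big).\qquad∎$$
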